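# How many trials does feature selection need in binomial mixture-of-experts?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mixture-of-experts; Identifiability; Variable selection; Binomial mixtures

**Abstract.** In a sparse mixture-of-experts, a feature may act through the experts, through the gating network, or through both. For $K$ binomial experts, the existing selection theory requires at least $2K-1$ trials per observation, the number needed to identify all parameters. We ask how many trials are needed to identify the role of each feature. The features of the gating network require exactly $K-1$ trials when $K\ge4$. The features of the experts require only order $\sqrt K$: $2\sqrt K$ trials always suffice, and $\sqrt{2K}-2$ do not. For an odd number $m$ of trials, the smallest model that can imitate a monotone expert effect by gating alone has exactly $(m+1)^2/2$ experts. When the slopes of the experts are in general position, four trials identify all parameters, for every $K$ and every gating parameter. As a consequence, we obtain consistent feature selection in high dimensions for models whose parameters need not be identifiable.

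## 1. Introduction

Mixture-of-experts (MOE) models (Jacobs et al., 1991) allow a feature to affect a response in two ways. It may change the response within a sub-population, or it may change the probability of belonging to that sub-population. These are different scientific conclusions. Accordingly, Khalili et al. (2025) select one active set for each expert and, by a group penalty, one more for the gating network.

Their theory assumes that the whole parameter vector is identifiable. For binomial experts this rests on Jiang and Tanner (1999), and it needs at least $2K-1$ trials per observation. That bound is sharp (Teicher, 1963), but the examples showing this involve no features. They leave open whether the *active sets* can be recovered from fewer trials.

Fewer trials are known to suffice when the mixing probabilities are constant. Follmann and Lambert (1991) treated logistic mixtures with a common slope, and Auder et al. (2021) those with linearly independent slopes. Do et al. (2025) studied strong identifiability. Li et al. (2026) recently obtained identifiability from one trial, excluding only a zero coefficient vector and reflected pairs. These results do not cover a gating network that depends on the features. The conditions of Grün and Leisch (2008) for multinomial logit mixtures again involve $2K-1$ repetitions, and Nguyen et al. (2024) studied estimation rates for gated models with one trial. We are not aware of earlier work on the number of trials needed for the active sets.

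We show that this number is $K-1$ for the gating network and of order $\sqrt K$ for the experts (Theorems 1–3). The only assumption on the parameters is that the experts are distinct. In particular, we do not assume generic parameters, since sparse models are not generic. We also give an explicit condition on the slopes under which $2K-1$ can be replaced by four (Theorem 4).

The proofs continue the model to complex values of the features and examine its poles, as Fefferman (1994) did for neural networks. The square root comes from a dimension count of the kind used for Cayley–Bacharach theorems and ranks of forms (Eisenbud et al., 1996; Ranestad and Schreyer, 2011).

Section 2 defines the model and the question. Section 3 contains the identifiability results, and Section 4 their consequence for selection. Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Binomial mixture-of-experts and their active sets

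Let $Y\in\{0,\dots,m\}$ be the number of successes in $m$ trials. Let $x$ range over a subset of $\mathbb R^p$ with non-empty interior, and write $\sigma(z)=e^z/(1+e^z)$. A binomial MOE $\theta$ of order $K$ has mass function

$$f(y;x,\theta)=\sum_{k=1}^K g_k(x)\,\mathrm{Bin}\{y;m,\sigma(\eta_k(x))\},\qquad g_k=\frac{e^{a_k}}{Z},\quad Z=\sum_{l=1}^Ke^{a_l},\tag{1}$$

where $\eta_k(x)=\beta_{0k}+\beta_k^\top x$, $a_k(x)=\alpha_{0k}+\alpha_k^\top x$ and $a_K=0$.

We identify an expert with its function $\eta_k$. It is *active* if $\beta_k\ne0$ and *null* otherwise. The model is *irreducible* if its experts are distinct. As in Khalili et al. (2025), the active sets are

$$A_k=\{j:\beta_{kj}\ne0\},\qquad A^*(\theta)=\{j:\alpha_{kj}\ne0\text{ for some }k\}.$$

The set of features used by the experts is $A(\theta)=\bigcup_kA_k$.

Two models $\theta$ and $\tilde\theta$ are *equivalent* if they have the same mass function for all $x$. Quantities belonging to $\tilde\theta$ carry a tilde. Models that are equivalent with $m$ trials are also equivalent with fewer. The classical result is the following.

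**Proposition 1** (Teicher, 1963; Jiang and Tanner, 1999). *Equivalent irreducible models of order at most $K$ always coincide, up to relabeling, if and only if $m\ge2K-1$.*

With too few trials, even the role of a feature is lost. For $m=1$,

$$\tfrac12\,\sigma(x)+\tfrac12\cdot\tfrac12=\sigma(x)\cdot\tfrac34+\sigma(-x)\cdot\tfrac14 .$$

On the left, $x$ appears only in an expert. On the right, it appears only in the gating network.

Let $m_{\rm E}(K)$ be the least $m$ such that any two equivalent irreducible models of order at most $K$, in any dimension, have the same set $A$. Define $m_{\rm G}(K)$ in the same way for $A^*$. Below these numbers, every selection method errs with probability at least $1/2$ under some model, whatever the sample size.

## 3. Identifiability of the active sets

### 3.1. Features of the experts

**Theorem 1.** *Let $m\ge2$, let $\theta$ be irreducible, and let $\tilde\theta$ be any equivalent model. If*

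$$\tilde K<\lfloor m/2\rfloor\,(\lceil m/2\rceil+1),\tag{2}$$

*then $\mathrm{span}\{\beta_k\}\subset\mathrm{span}\{\tilde\beta_k\}$, and hence $A(\theta)\subset A(\tilde\theta)$. Condition (2) holds whenever $m\ge2\tilde K^{1/2}$.*

Thus a model that removes a feature from the experts needs more than $m^2/4$ components. The next result shows that the quadratic order is correct, and gives the exact number in a natural case. Call feature $j$ a *monotone expert feature* of $\theta$ if $j\in A(\theta)\setminus A^*(\theta)$ and its non-zero coefficients $\beta_{kj}$ have a common sign.

**Theorem 2.**

*(i) Let $j$ be a monotone expert feature of $\theta$. Every equivalent model $\tilde\theta$ with $j\notin A(\tilde\theta)$ has order at least $(m+1)^2/2$.*

*(ii) For every odd $m$ there are equivalent irreducible models $\theta$ and $\tilde\theta$, of orders $(m+3)/2$ and $(m+1)^2/2$, such that a monotone expert feature of $\theta$ lies in $A^*(\tilde\theta)\setminus A(\tilde\theta)$.*

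The model $\tilde\theta$ in (ii) has only null experts, so it is a concomitant-variable mixture in the sense of Dayton and Macready (1988). The construction uses the fact that the probabilities $\mathrm{Bin}\{l;m,\sigma(x)\}$, $l=0,\dots,m$, themselves form a gating network.

Applying Theorem 1 in both directions, and Theorem 2(ii) with $m=2\lfloor\sqrt{K/2}\rfloor-1$, gives

$$2\big\lfloor\sqrt{K/2}\big\rfloor\le m_{\rm E}(K)\le\big\lceil2\sqrt K\,\big\rceil,\qquad K\ge2.\tag{3}$$

### 3.2. Features of the gating network

The gating network needs many more trials.

**Theorem 3.**

*(i) Let $\theta$ be irreducible of order $K$, and let $\tilde\theta$ be any equivalent model. If $m\ge\max\{3,K-1\}$, then $\mathrm{span}\{\alpha_k\}\subset\mathrm{span}\{\tilde\alpha_k\}$, and hence $A^*(\theta)\subset A^*(\tilde\theta)$.*

*(ii) If $m\le K-2$, there are equivalent irreducible models of order $K$ with different sets $A^*$.*

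*Consequently, $m_{\rm G}(K)=K-1$ for all $K\ge4$.*

Table 1 compares the three requirements. Its upper bounds for the experts use (2).

**Table 1.** Number of trials needed for identifiability.

| $K$ | All parameters | Gating features | Expert features |
|---|---|---|---|
| 5 | 9 | 4 | 2 to 4 |
| 10 | 19 | 9 | 4 to 6 |
| 50 | 99 | 49 | 10 to 14 |
| 200 | 399 | 199 | 20 to 28 |

### 3.3. Individual experts

We next consider the separate sets $A_k$ and their coefficients. Two parts of the result use the following condition.

**G.** The model has at least two active experts, and the slopes of any two or three active experts are linearly independent.

The independence in G holds, for example, if each active expert has a feature that no other expert uses. It holds for almost all slopes when $p\ge3$, however large $K$ is. It places no restriction on the gating network.

**Theorem 4.** *Let $\theta$ and $\tilde\theta$ be equivalent irreducible models.*

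*(i) If both have order at most $K$ and $m\ge K+1$, they have the same active experts.*

*(ii) Let $\theta$ satisfy G, let $m\ge4$, and let $d=\dim\mathrm{span}\{\beta_k\}$. Then either the two models have the same active experts, with the same ratios $g_k/g_l$ between them, or $\tilde\theta$ has no active expert and $\tilde K\ge(m+1)^d$.*

*(iii) If in (ii) the model $\theta$ has no null expert, then $\tilde\theta$ coincides with $\theta$ up to relabeling.*

By (i) and Theorem 3, the number of trials needed to identify $A^*$ together with all the non-empty sets $A_k$ lies between $K-1$ and $K+1$. Part (iii) imposes no bound on $\tilde K$, so four trials also identify the order.

## 4. Large-sample study

Theorems 1 and 3 allow the competing model to be reducible, so they apply to estimators over a closed parameter space. Fix $K$, $s$ and $B$. Let $\Theta_n$ consist of the models of order at most $K$ that use at most $s$ of the $p_n\ge 2s$ features and whose coefficients lie in $[-B,B]$. Let $l_n$ be the log-likelihood of a random sample of size $n$. We assume the following.

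**R1.** The features lie in $[-1,1]$, and any $2s$ of them have a joint density of at least $c_0>0$ on $[-1,1]^{2s}$.

**R2.** The true model $\theta_0\in\Theta_n$ is irreducible, has order $K_0$, and does not depend on $n$.

**R3.** As $n\to\infty$, $\lambda_n\to0$ and $n\lambda_n^2/\log(np_n)\to\infty$.

**Theorem 5.** *Assume R1–R3. Let $\widehat\theta_n$ maximize $l_n(\theta)-n\lambda_n|A(\theta)|$ over $\Theta_n$, and let $\widehat\theta^*_n$ maximize $l_n(\theta)-n\lambda_n|A^*(\theta)|$ over $\Theta_n$.*

*(i) If $m\ge2\sqrt K$, then $P\{A(\widehat\theta_n)=A(\theta_0)\}\to1$.*

*(ii) If $m\ge\max\{3,K_0-1\}$, then $P\{A^*(\widehat\theta^*_n)=A^*(\theta_0)\}\to1$.*

Condition R3 can be met whenever $\log p_n=o(n)$. The theorem assumes neither identifiable parameters nor a non-singular Fisher information.

The proof also shows that, under the same bounds on $m$, any estimator in $\Theta_n$ with log-likelihood at least $l_n(\theta_0)-o_p(n)$ retains the corresponding true features with probability tending to one. This covers the maximizer over $\Theta_n$ of the penalized likelihood of Khalili et al. (2025), provided that its penalty at $\theta_0$ is $o(n)$.

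## 5. Discussion

Feature selection in a binomial MOE is well posed with far fewer trials than parameter estimation, and the experts need far fewer than the gating network. Three questions remain open.

First, the bounds in (3) differ asymptotically by a factor $\sqrt2$. Theorem 2 closes this gap for monotone expert features only, and its sign condition cannot simply be dropped. To see this, take $m=3$. Give weight $1/8$ to each of the experts $x$ and $-x$, and let two null experts contribute the masses $(1,2,2,1)/8$. The construction of Theorem 2(ii) then gives an equivalent model with six null experts, rather than eight.

Second, without Condition G we know only that the number of trials needed for the individual active experts lies between $2\lfloor\sqrt{K/2}\rfloor$ and $K+1$. We also do not claim that four is the smallest possible number in Theorem 4.

Third, the estimators in Theorem 5 require a search over subsets. We have not studied whether a penalized EM algorithm attains the same guarantee.

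## Appendix A. Preliminaries

**Moments.** Put $q_k=\sigma(\eta_k)$ and $N_r=\sum_ke^{a_k}q_k^r$, so that $N_0=Z$. The $r$th factorial moment of $Y$ is $m(m-1)\cdots(m-r+1)N_r/Z$. Hence two models are equivalent if and only if

$$\tilde N_r=UN_r\quad(r=0,\dots,m),\qquad U=\tilde Z/Z.\tag{A.1}$$

Let $g_\eta$ be the total gating probability of the expert $\eta$, taken to be zero if $\eta$ is absent. Then (A.1) says that

$$\sum_\eta(g_\eta-\tilde g_\eta)\,P(\sigma(\eta))=0\tag{A.2}$$

for every polynomial $P$ of degree at most $m$. The coefficients of $P$ may depend on $x$. All functions involved are meromorphic, so these identities extend to $\mathbb C^p$. Adding one affine function to all the $a_k$ does not change a model, and we do so freely.

**Lines.** Restricting equivalent models to a real line $x_0+zv$ gives equivalent models in the single feature $z$. An irreducible model stays irreducible if the values $\eta_k(x_0)$ are distinct, and we always choose $x_0$ in this way. On a line, the *level* of a component is the slope of its $a_k$.

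**Poles.** For a non-constant real affine function $\xi$, put $u=\xi-\mathrm i\pi$ and $H_\xi=\{u=0\}\subset\mathbb C^p$. Write $\mathrm{ord}_\xi F=\nu$ if $F/u^\nu$ is finite and non-zero at generic points of $H_\xi$. The poles of $\sigma$ are the odd multiples of $\mathrm i\pi$. So, for real affine $\eta$, the function $\sigma(\eta)$ has a pole along $H_\xi$ exactly when $\eta=c\xi$ for an odd integer $c$. In that case

$$\sigma(c\xi)=(cu)^{-1}+O(1).\tag{A.3}$$

We use three standard facts. The first two follow from the Vandermonde determinant. The third is Descartes' rule (Pólya and Szegő, 1976, Part V, Problem 77).

**F1.** A non-zero sum $\sum_{l=1}^Lc_le^{\gamma_lz}$ with distinct exponents has no complex zero of multiplicity $L$ or more.

**F2.** A non-zero signed measure with finite support whose moments of orders $0,\dots,m$ vanish has at least $m+2$ atoms.

**F3.** If $\gamma_1<\dots<\gamma_L$ and the $c_l$ are real, the sum in F1 has no more real zeros, counted with multiplicity, than $(c_l)$ has sign changes.

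## Appendix B. Proofs

Lemma 1 is used for Theorems 1 and 4. It shows that a model can omit an active expert only by reproducing its pole with a zero of $\tilde Z$.

**Lemma 1.** *Let $\theta$ and $\tilde\theta$ be equivalent, with no active expert repeated within either model. Let $\xi$ be an active expert of $\theta$ that is not an expert of $\tilde\theta$. Let $S$ be the set of experts of the two models that are odd multiples of $\xi$. If $|S|\le m$, then $\tilde\theta$ has no expert in $S$, and $\mathrm{ord}_\xi U\ge m-|S|+1$.*

**Proof of Lemma 1.** Put $V=\tilde Z$ if $\mathrm{ord}_\xi U>0$, and $V=Z$ otherwise. The functions $w_\eta=V(g_\eta-\tilde g_\eta)$ have no pole along $H_\xi$. Multiply (A.2) by $V$, take $P(q)=q^r$, and read off the coefficient of $u^{-r}$. By (A.3),

$$\sum_{c\xi\in S}c^{-r}\,w_{c\xi}\big|_{H_\xi}=0,\qquad r=1,\dots,m.$$

Since $|S|\le m$, this Vandermonde system forces $w_\eta$ to vanish on $H_\xi$ for every $\eta\in S$.

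If $V=Z$, then $w_\xi$ is a single exponential, which has no zero. Hence $V=\tilde Z$ and $U$ vanishes on $H_\xi$. If some $\eta\in S$ were an expert of $\tilde\theta$, then $-w_\eta$ would equal a single exponential on $H_\xi$. So $\tilde\theta$ has no expert in $S$.

Finally, apply (A.2) to

$$P(q)=q^{m-|S|+1}\prod_{\eta\in S\setminus\{\xi\}}\{q-\sigma(\eta)\}.$$

The function $w_\xi$ is $U$ times an exponential, so $w_\xi P(\sigma(\xi))$ has order $\mathrm{ord}_\xi U-m$. The other terms from $S$ vanish, and every remaining term has order at least $1-|S|$. The terms sum to zero, which gives the bound. ∎

**Proof of Theorem 1.** Suppose the inclusion fails. Choose $v$ orthogonal to all the $\tilde\beta_k$ but not to all the $\beta_k$, and restrict to a line with direction $v$. On this line $\tilde\theta$ has constant success probabilities $\tilde q_k$, and $e^{\tilde a_k}=c_ke^{\gamma_kz}$. We choose the affine coordinate $z$ so that an expert of $\theta$ with the largest absolute slope is $\xi=z$.

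*Step 1: the pole determines the moments of a planar measure.* We have $S\subset\{z,-z\}$, so Lemma 1 gives $U=U_0u^\nu\{1+O(u)\}$ with $U_0\ne0$ and $\nu\ge m-1$. By (A.3),

$$N_r=u^{-r}\{W_++(-1)^rW_-+O(u)\},\qquad r\ge1,$$

where $W_+\ne0$ and $W_-$ are complex numbers. For polynomials $P(\gamma,q)$ define

$$\ell(P)=\sum_{k=1}^{\tilde K}c_ke^{\mathrm i\pi\gamma_k}P(\gamma_k,\tilde q_k).$$

Then $\tilde N_r=\sum_{t\ge0}\ell(\gamma^tq^r)u^t/t!$. Comparing coefficients in (A.1) gives

$$\ell(\gamma^tq^r)=0\qquad\text{if }t+r<\nu,\ 0\le r\le m.\tag{B.1}$$

For $1\le r\le\min\{m,\nu\}$ it also gives

$$\ell(\gamma^{\nu-r}q^r)=U_0(\nu-r)!\,\{W_++(-1)^rW_-\}=U_0\int_{\mathbb R}\tau^{\nu-r}\omega(\tau)\,d\tau,\tag{B.2}$$

where $\omega(\tau)=W_+e^{-\tau}$ for $\tau>0$ and $\omega(\tau)=(-1)^\nu W_-e^{\tau}$ for $\tau<0$.

If $\nu\ge m$, put $\ell_0(P)=\ell(\gamma^{\nu-m}qP)$. If $\nu=m-1$, put $\ell_0=\ell$. In both cases, (B.1) shows that $\ell_0$ vanishes on all polynomials of total degree at most $m-2$. Write $h_t=\ell_0(\gamma^tq^{m-1-t})$ for $0\le t\le m-1$.

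*Step 2: the Hankel matrices have full rank.* Let $L=\lfloor m/2\rfloor$. We claim that for $0\le k<L$ the matrix $(h_{i+j})$, with $0\le i\le k$ and $0\le j\le k+1$, has rank $k+1$. Otherwise there is a non-zero polynomial $R(\tau)=\sum_{i\le k}R_i\tau^i$ with $\sum_iR_ih_{i+j}=0$ for all $j\le k+1$.

Suppose first that $\nu\ge m$. By (B.2), $h_t=U_0\int\tau^{\nu-m+t}\omega$ for all $t\le m-1$. Hence

$$\int|R|^2\tau^{\nu-m}\omega=\int|R|^2\tau^{\nu-m+1}\omega=0.$$

Splitting the integrals at zero gives $W_+I_0+W'J_0=0$ and $W_+I_1-W'J_1=0$, where $W'=(-1)^mW_-$ and $I_0,I_1,J_0,J_1>0$. This forces $W_+=0$, a contradiction.

Suppose next that $\nu=m-1$. Since $\tilde N_m=UN_m$ has no pole, $W_++(-1)^mW_-=0$. Thus $\omega(\tau)=W_+e^{-|\tau|}$. By (B.2), $h_t=U_0\int\tau^t\omega$ for $t\le m-2$. As $2k\le m-2$, we obtain $\int|R|^2e^{-|\tau|}d\tau=0$, again a contradiction.

*Step 3: counting the points.* Let $\mathcal V_k$ be the space of functions on the points $(\gamma_l,\tilde q_l)$, $l\le\tilde K$, given by complex polynomials of total degree at most $k$. Put $\mathcal V_{-1}=\{0\}$. Pair homogeneous polynomials of degrees $k$ and $m-1-k$ by $(P,Q)\mapsto\ell_0(PQ)$. The matrix of this pairing is $(h_{i+j})$ with $i\le k$ and $j\le m-1-k$. Call its rank $\rho_k$.

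If $P$ agrees on the points with a polynomial of lower degree, then $\ell_0(PQ)=0$ for every such $Q$. Therefore $\dim(\mathcal V_k/\mathcal V_{k-1})\ge\rho_k$, and

$$\tilde K\ge\dim\mathcal V_{m-1}\ge\sum_{k=0}^{m-1}\rho_k.$$

By Step 2, $\rho_k=\rho_{m-1-k}=k+1$ for $k<L$. For $m=2L$ this gives $\tilde K\ge L(L+1)$. For $m=2L+1$ the middle matrix contains the matrix of Step 2 with $k=L-1$, so $\rho_L\ge L$ and $\tilde K\ge L(L+2)$. Both bounds contradict (2). Both also exceed $m^2/4$, which proves the last statement of the theorem. ∎

Lemma 2 is used for Part (i) of Theorem 2.

**Lemma 2.** *Let $\phi$ be a real exponential sum with $\phi(y_0)>0$. Suppose it has at least $n_-$ distinct zeros to the left of $y_0$ and at least $n_+$ to the right. Then it has at least $1+\lfloor n_-/2\rfloor+\lfloor n_+/2\rfloor$ positive coefficients.*

**Proof of Lemma 2.** We may assume that $n_-$ and $n_+$ are even. Suppose there are only $k\le(n_-+n_+)/2$ positive coefficients, and hence at most $2k$ sign changes. By F3 there are exactly $2k=n_-+n_+$ sign changes, the given zeros are simple, and there are no other zeros. Having $2k$ sign changes forces the first coefficient to be negative, so $\phi<0$ near $-\infty$. Since $n_-$ is even, $\phi(y_0)<0$, a contradiction. ∎

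**Proof of Theorem 2.**

*Part (i).* Restrict to a line in the direction of feature $j$. On it, $\theta$ has constant gating probabilities and $\tilde\theta$ has only null experts. Choose the coordinate $z$ so that the non-zero slopes of $\theta$ are positive and the smallest is one. Write

$$f(y;z,\theta)\Big/\binom my=\mu(y)+F_y(z),$$

where the two terms are the contributions of the null and the active experts. Thus $\mu(y)$ is a sum of terms $g_k(1-q_k)^m\{q_k/(1-q_k)\}^y$. There are positive constants $C_y$ and $C_y'$ such that

$$F_y(z)\sim C_ye^{yz}\quad(z\to-\infty),\qquad F_y(z)\sim C_y'e^{-(m-y)z}\quad(z\to\infty).\tag{B.3}$$

Let $\tilde\theta$ have $k_\gamma$ components at level $\gamma$. Normalize its lowest level to be $0$, and write its highest as $m+D$. Equivalence gives

$$\tilde Z(z)F_y(z)=\sum_\gamma\phi_\gamma(y)e^{\gamma z}.$$

Here $\phi_\gamma(y)$ is a sum of $k_\gamma$ exponentials in $y$ with positive coefficients, minus a positive multiple of $\mu(y)$. It therefore has at most $k_\gamma$ positive coefficients.

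Fix $y\in\{0,\dots,m\}$. By (B.3), the smallest $\gamma$ with $\phi_\gamma(y)\ne0$ is $y$ and the largest is $y+D$. Moreover, $\phi_y(y)>0$ and $\phi_{y+D}(y)>0$. In particular $D\ge0$.

Now let $\gamma$ belong to $\{0,\dots,m\}\cup\{D,\dots,D+m\}$, a set of at least $m+1$ levels. The function $\phi_\gamma$ is positive at some $y_0\in\{\gamma-D,\gamma\}$. It vanishes at every $y\in\{0,\dots,m\}$ with $y>\gamma$ or $y<\gamma-D$. So, for $l=0,\dots,m$, level $l$ has $m-l$ zeros to the right of its $y_0$, and level $D+l$ has $l$ zeros to the left of its $y_0$. By Lemma 2,

$$\tilde K\ge m+1+2\sum_{l=0}^m\lfloor l/2\rfloor=m+1+2\lfloor m^2/4\rfloor\ge\frac{(m+1)^2}2.$$

*Part (ii).* Let $m=2L-1$ and $p=1$. Take distinct numbers $q_1,\dots,q_L$ close to $1/3$, and put $Q=L^{-1}\sum_i\mathrm{Bin}(m,q_i)$. The map from $L$ weights and $L$ atoms to the moments of orders $0,\dots,2L-1$ has a non-singular Jacobian at this point, by the confluent Vandermonde determinant. Let $\delta_l$ be the point mass at $l$. For small $\varepsilon>0$, the inverse function theorem gives

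$$(1-\varepsilon)Q+\varepsilon\delta_l=\sum_{i=1}^Lw_{li}\,\mathrm{Bin}(m,q_{li}),\qquad l=0,\dots,m,\tag{B.4}$$

with $w_{li}>0$, $\sum_iw_{li}=1$, and $q_{li}$ close to $q_i$. Average (B.4) over $l\sim\mathrm{Bin}\{m,\sigma(x)\}$:

$$(1-\varepsilon)Q+\varepsilon\,\mathrm{Bin}\{m,\sigma(x)\}=\sum_{l=0}^m\sum_{i=1}^L\frac{\binom mlw_{li}e^{lx}}{(1+e^x)^m}\,\mathrm{Bin}(m,q_{li}).$$

The left side is an irreducible model $\theta$ of order $L+1$ in which $x$ is a monotone expert feature. The right side is a model $\tilde\theta$ of order $(m+1)L=(m+1)^2/2$ in which $x$ appears only in the gating network.

It remains to show that the $q_{li}$ are distinct. It suffices to do so for each fixed $i$. Expand

$$P_i(q)=(q-q_i)\prod_{k\ne i}(q-q_k)^2=\sum_{y=0}^mb_{iy}\,\mathrm{Bin}(y;m,q).$$

By (B.4), $\sum_kw_{lk}P_i(q_{lk})=\varepsilon b_{il}$. Differentiating at $\varepsilon=0$ gives $dq_{li}/d\varepsilon=Lb_{il}/P_i'(q_i)$. As all the $q_k$ tend to $1/3$, $b_{il}$ tends to $(2/3)^l(-1/3)^{m-l}$, and these limits are distinct. So it suffices to take the $q_k$ close enough to $1/3$, and then $\varepsilon$ small enough. ∎

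**Proof of Theorem 3.**

*Part (i).* Suppose the inclusion fails. Restrict to a line whose direction is orthogonal to all the $\tilde\alpha_k$ but not to all the $\alpha_k$. On this line, $\theta$ has at least two levels and $\tilde\theta$ has constant gating probabilities. Put

$$M_r=\sum_kg_kq_k^r=\sum_k\tilde g_k\tilde q_k^{\,r},\qquad r\le m.$$

*Case 1: the lowest and highest levels of $\theta$ each contain at least two components.* Then $\theta$ has at most $K-2\le m-1$ levels.

Suppose that neither model has an active expert on the line. Then $M_r$ is constant. Comparing exponents in $N_r=ZM_r$ shows that the normalized mixing distribution within each level has moments $M_0,\dots,M_m$. Different levels have disjoint atoms, so F2 gives $K\ge m+2$, a contradiction.

Otherwise let $\xi$ have the largest absolute slope among the experts of both models. The functions $w_\eta=Z(g_\eta-\tilde g_\eta)$ are exponential sums whose exponents are levels of $\theta$. Apply (A.2) with $P(q)=(2q-1)^r$. Only the experts $\pm\xi$ can have a pole at $H_\xi$, and $2\sigma-1$ is odd. Hence $w_\xi+(-1)^rw_{-\xi}$ has a zero of multiplicity at least $r$.

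Taking $r=m-1$ and $r=m$, F1 shows that $w_\xi\pm w_{-\xi}$ both vanish identically. Thus $g_\xi=\tilde g_\xi$ is a positive constant. Since $Zg_\xi$ is a single exponential, so is $Z$. This contradicts the presence of two levels.

*Case 2: an extreme level contains one component.* After reversing $z$ if necessary, the levels satisfy $0=\gamma_1<\gamma_k$ for $k>1$. We show that all experts of $\tilde\theta$ coincide on the line.

Let $z\to-\infty$. Then $g_1\to1$, so $M_2-M_1^2\to0$, and all the $\tilde q_k$ have the same limit. If this limit lies in $(0,1)$, the experts of $\tilde\theta$ are null and equal. Otherwise, exchanging successes and failures if necessary, the limit is zero and all their slopes are positive. Let $b$ be the smallest slope, and let $J$ index the experts that attain it. With $o_k=e^{\tilde\eta_k(0)}$,

$$M_r\sim e^{rbz}\sum_{k\in J}\tilde g_ko_k^r,\qquad r\ge1.$$

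Let $b_k^+$ be the positive part of the slope of $\eta_k$. Then $g_kq_k^r$ has exact order $\exp\{(\gamma_k+rb_k^+)z\}$. Since $g_kq_k^m\le M_m$, we have $\gamma_k+mb_k^+\ge mb$. For $k>1$ and $r<m$ it follows that

$$\gamma_k+rb_k^+=\Big(1-\frac rm\Big)\gamma_k+\frac rm(\gamma_k+mb_k^+)>rb.$$

As $m\ge3$, this gives $M_r\sim q_1^r$ for $r=1,2$. Hence

$$\sum_{k\in J}\tilde g_ko_k^2=\Big(\sum_{k\in J}\tilde g_ko_k\Big)^2.$$

By the Cauchy–Schwarz inequality, $\sum_{k\in J}\tilde g_k=1$ and all the $o_k$ are equal.

So the experts of $\tilde\theta$ coincide, and $M_2=M_1^2$ identically. Then the experts of $\theta$ coincide as well, contradicting irreducibility.

*Part (ii).* Take $K$ distinct points in $(0,1)$. Their divided difference is a signed measure, with non-zero mass at each point, that annihilates polynomials of degree at most $K-2$. Its normalized positive and negative parts $\mu_+$ and $\mu_-$ therefore have equal moments up to order $m$. The mixing distributions $\sigma(x_1)\mu_++\sigma(-x_1)\mu_-$ and $(\mu_++\mu_-)/2$ define equivalent irreducible models of order $K$. Their sets $A^*$ are $\{1\}$ and $\emptyset$. ∎

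Lemma 3 is used for Theorem 4.

**Lemma 3.**

*(a) Suppose a non-zero exponential sum with real linear exponents has order at least $\nu$ along $H_{\xi_1},\dots,H_{\xi_d}$, where the $\xi_i$ have linearly independent slopes. Then it has at least $(\nu+1)^d$ terms.*

*(b) Suppose any two or three active experts of a model have linearly independent slopes, and one active expert has a slope not parallel to that of $\xi$. Then $\mathrm{ord}_\xi N_1\le1$.*

**Proof of Lemma 3.** (a) Choose real affine coordinates with $\xi_i=x_i$. Write the sum as $\sum_\gamma e^{\gamma x_1}Z_\gamma(x_2,\dots,x_p)$ with non-zero $Z_\gamma$. By F1 there are at least $\nu+1$ values of $\gamma$. The functions $e^{\gamma x_1}$ are linearly independent, so each $Z_\gamma$ has order at least $\nu$ along the other $d-1$ hyperplanes. The claim follows by induction.

(b) Let that expert be $\eta_1$. The function $F=N_1\prod_k(1+e^{\eta_k})$, with the product over the active experts, is entire. If $\mathrm{ord}_\xi N_1\ge2$, then $F$ is divisible by $u^2$. On $H_{\eta_1}$ the function $u$ is not constant, and

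$$F=-e^{a_1}\prod_{k\ne1}(1+e^{\eta_k}).$$

Each factor has only simple zeros on $H_{\eta_1}$. Different factors vanish on non-parallel hyperplanes of $H_{\eta_1}$, because any three slopes are independent. So this product is not divisible by $u^2$. ∎

**Proof of Theorem 4.**

*Part (i).* Suppose some active expert belongs to only one of the models. Choose such an expert $\xi$ whose slope has the largest norm, and assume it belongs to $\theta$. Every member of $S$ other than $\pm\xi$ belongs to both models, so $|S|\le K+1\le m$.

By Lemma 1, $\tilde\theta$ has no expert in $S$. Hence $|S|\le2$, and

$$\mathrm{ord}_\xi\tilde Z\ge\mathrm{ord}_\xi U\ge m-1\ge K.$$

This contradicts Lemma 3(a), because $\tilde Z$ has at most $K$ terms.

*Part (ii).* Suppose that $\tilde\theta$ has an active expert not in $\theta$, and choose such an expert $\xi$ whose slope has the largest norm. By G, at most one expert of $\theta$ lies in $S$, so $|S|\le3$. Apply Lemma 1 with the models exchanged. It shows that $\theta$ has no expert in $S$, so $|S|\le2$ and $\mathrm{ord}_\xi(1/U)\ge m-1\ge3$. Then $N_1=\tilde N_1/U$ has order at least two, contradicting Lemma 3(b). So every active expert of $\tilde\theta$ belongs to $\theta$.

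Suppose next that an active expert $\xi$ of $\theta$ is missing from $\tilde\theta$. Now $S=\{\xi\}$, so $\mathrm{ord}_\xi U\ge m$ and $\mathrm{ord}_\xi\tilde N_1\ge m-1$. By Lemma 3(b), $\tilde\theta$ has no active expert at all. Hence $\tilde Z$ has order at least $m$ along $H_\xi$ for every active expert $\xi$ of $\theta$. Lemma 3(a) gives $\tilde K\ge(m+1)^d$.

In the remaining case the models have the same active experts. Label them alike, and put $\delta_k=\tilde a_k-a_k$ and $u_k=\eta_k-\mathrm i\pi$. Only expert $k$ has a pole along $H_{\eta_k}$, so $U=\tilde N_m/N_m$ satisfies

$$\mathrm{ord}_{\eta_k}(U-e^{\delta_k})\ge m.\tag{B.5}$$

Fix active experts $k\ne l$. By G, there is a point $x_*\in H_{\eta_k}\cap H_{\eta_l}$ at which no other expert has a pole. Near $x_*$ the functions $F=u_ku_lN_1$ and $\tilde F=u_ku_l\tilde N_1=UF$ are holomorphic. The lowest-order term of $F$ is $e^{a_k(x_*)}u_l+e^{a_l(x_*)}u_k$, so $F$ vanishes at $x_*$ to order exactly one.

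By (B.5), $\tilde F-e^{\delta_k}F$ is divisible by $u_k^m$, and $\tilde F-e^{\delta_l}F$ is divisible by $u_l^m$. Subtracting, we see that $e^{\delta_k}-e^{\delta_l}$ vanishes at $x_*$ to order at least $m-1\ge2$. The real affine function $\delta_k-\delta_l$ therefore has zero gradient, and its exponential equals one. Thus $\delta_k=\delta_l$, that is, $g_k/g_l=\tilde g_k/\tilde g_l$.

*Part (iii).* Along a ray on which every $|\eta_k|$ tends to infinity,

$$(N_1-N_2)/Z=\sum_kg_kq_k(1-q_k)\to0.$$

For a model with only null experts, this quantity is bounded away from zero. So $\theta$ is not equivalent to any such model, and the first alternative in (ii) holds.

Subtract the common function $\delta_k$ from all the $\tilde a_l$. Then $\tilde N_r=N_r+C_r$, where $C_r$ is the contribution of the null experts of $\tilde\theta$. By (A.1), $ZC_r=C_0N_r$. If there were any null experts, they would therefore form a model equivalent to $\theta$. Hence there are none, and the two models coincide. ∎

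**Proof of Theorem 5.** The set $\Theta_n$ is a union of at most $Kp_n^s$ boxes of bounded dimension. On each box, $\log f$ is bounded and Lipschitz in the parameters, uniformly in $n$, $x$ and $y$. Hoeffding's inequality on a $1/n$-net gives

$$\sup_{\theta\in\Theta_n}\big|n^{-1}l_n(\theta)-E\log f(Y;x,\theta)\big|=O_p\Big(\sqrt{\log(np_n)/n}\Big)=o_p(\lambda_n).\tag{B.6}$$

For (i), consider any $\theta\in\Theta_n$ with $A(\theta_0)\not\subset A(\theta)$. Together, $\theta$ and $\theta_0$ use at most $2s$ features. By R1, the Kullback–Leibler divergence of $\theta$ from $\theta_0$ is at least $c_0$ times the Lebesgue integral of the conditional divergence over $[-1,1]^{2s}$.

After renaming the features, these models range over a compact set that does not depend on $n$. The integral is continuous on this set, and it is positive by Theorem 1. So the divergence is bounded below by a positive constant.

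By (B.6), any estimator in $\Theta_n$ with log-likelihood at least $l_n(\theta_0)-o_p(n)$ therefore retains $A(\theta_0)$ with probability tending to one. This applies to $\widehat\theta_n$, because $\lambda_n\to0$. The definition of $\widehat\theta_n$ and (B.6) also give

$$\lambda_n\{|A(\widehat\theta_n)|-|A(\theta_0)|\}\le n^{-1}\{l_n(\widehat\theta_n)-l_n(\theta_0)\}\le o_p(\lambda_n).$$

Hence $|A(\widehat\theta_n)|\le|A(\theta_0)|$ with probability tending to one, which proves (i). Part (ii) follows by the same argument, with $A^*$ in place of $A$ and Theorem 3 in place of Theorem 1. ∎
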